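# Limits of Kolmogorov stability for programs with two-sided probabilistic storage level constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far stability in the Kolmogorov distance extends from one-sided to two-sided storage level constraints when the number $m$ of periods is large. For suitably correlated normal inflows, we construct convex programs whose optimal values and solutions admit no Hölder estimate with a fixed exponent and constants polynomial in $m$. For independent normal inflows of equal variance, a perturbation of size $\delta$ in the distribution of the cumulative inflow changes every two-sided probability by at most $2m\delta+C\delta^{\theta_0}$, where $C,\theta_0>0$ are universal. Both kinds of term are necessary: for $2^{-m}\le\delta\le1$, the worst change is at least $c\min\{1,m\delta+\delta^{\theta_1}\}$ with universal $c>0$ and $\theta_1<1$.

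## 1 Introduction

A reservoir must be kept both from overflowing and from running dry, and its operation is planned with an inflow distribution that is known only approximately. Henrion [4] studied the effect of this approximation on programs with probabilistic storage level constraints. For one-sided limits and normal inflows, he obtained continuity of the solution set in the Kolmogorov distance (Theorem 4 there). His result for two-sided limits (Corollary 1 there) uses a discrepancy distance into which the constraint sets themselves are built. This paper examines the price of using the Kolmogorov distance in the two-sided case.

Let $\xi\in\mathbb R^m$ be the random inflows and $x\in\mathbb R^m$ the extractions. Put $(Lx)_i=x_1+\dots+x_i$, and let $\mu$ be the distribution of the cumulative inflow $\eta=L\xi$. After absorbing the initial level into the limits $m_*\le m^*$, the program reads

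$$\min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\},\qquad H(x)=Lx+[m_*,m^*],\tag{1}$$

where $p\in(0,1)$. We write $\varphi(\nu)$ and $\Psi(\nu)$ for the optimal value and the solution set when $\mu$ is replaced by a probability measure $\nu$.

A *rectangle* is a product of intervals. An *orthant* is a rectangle all of whose sides are unbounded below. The Kolmogorov distance $d_K(\mu,\nu)$ and the discrepancy $\alpha(\mu,\nu)$ are the suprema of $|\mu(B)-\nu(B)|$ over orthants and over rectangles, respectively. The relevant modulus is

$$\omega_\mu(\delta)=\sup\{\alpha(\mu,\nu)\mid d_K(\mu,\nu)\le\delta\}.$$

Inclusion–exclusion gives $\omega_\mu(\delta)\le2^m\delta$. This settles continuity for fixed $m$ but says little about long horizons.

The later quantitative results in the Kolmogorov distance [5, 6] concern constraints described by a distribution function, where this loss does not arise. In normal approximation, rectangles are reduced to orthants by passing to $(\eta,-\eta)$ (see, e.g., [10]), but the Kolmogorov distance of the doubled vectors is $\alpha$ itself. Sensitivity results for crossing probabilities such as [8] perturb the boundary and keep the distribution fixed. Closest to our question are approximate inclusion–exclusion [9] and the construction of non-Brownian processes with Brownian marginals of a given order [2]. We know of no earlier bound on $\omega_\mu$ for the normal random walk that is polynomial in $m$ and of Hölder type in $\delta$.

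Section 2 collects facts that do not require normality. Section 3 shows that no polynomial Hölder estimate holds over all normal distributions. Section 4 gives upper and lower bounds of the same form for independent normal inflows of equal variance. There the radius of stability has exact order $1/m$, and a polynomial Hölder estimate holds with some positive exponent but not with exponents close to one. We do not determine the best exponent.

## 2 The general case

The passage from rectangles to programs is standard (cf. [6, 13]). We include it to display the constants.

**Lemma 1.** *Let $\mu$ be log-concave, $X$ closed and convex, and $g:\mathbb R^m\to\mathbb R$ convex. Suppose that $p^*=\mu(H(x^*))>p$ for some $x^*\in X$. If $\alpha(\mu,\nu)\le\varepsilon\le\min\{p/2,p^*-p\}$, then $\Psi(\nu)\neq\emptyset$ and*

$$|\varphi(\nu)-\varphi(\mu)|\le K\varepsilon,\qquad K=\frac{2(g(x^*)-\varphi(\mu))}{p\log(p^*/p)}.$$

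*If $g-\frac\kappa2|\cdot|^2$ is convex for some $\kappa>0$, the Hausdorff distance between $\Psi(\nu)$ and $\Psi(\mu)$ is at most $4\sqrt{K\varepsilon/\kappa}$.*

*Proof.* All feasible sets involved are compact and contain $x^*$. Let $v(q)$ be the optimal value of (1) at level $q\le p^*$. By Prékopa's theorem [12], $\mu(H(\cdot))$ is log-concave, so $v$ is convex and nondecreasing in $\log q$. Comparison with the chord from $p$ to $p^*$ gives $|v(p\pm\varepsilon)-v(p)|\le K\varepsilon$. Moreover, $v(p-\varepsilon)\le\varphi(\nu)\le v(p+\varepsilon)$.

Every point of $\Psi(\mu)\cup\Psi(\nu)$ is feasible and $2K\varepsilon$-optimal for the convex program at level $p-\varepsilon$. Under strong convexity, it therefore lies within $2\sqrt{K\varepsilon/\kappa}$ of the solution of that program. ■

With upper limits only, $H(x)$ is an orthant, and the same argument bounds the change of a finite optimal value by $Kd_K(\mu,\nu)$. With two limits, a factor $m$ in the modulus is unavoidable for every distribution.

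**Proposition 1.** *For every $\mu$ one has $\omega_\mu(\delta)\ge\min\{1,m\delta\}$. Every program (1) becomes infeasible for some $\nu$ with $d_K(\mu,\nu)\le1/m$.*

*Proof.* With probability $q=\min\{1,m\delta\}$, subtract from one uniformly chosen component of $\eta$ an independent amount, uniform on $[0,T]$. The resulting distribution $\nu$ satisfies

$$0\le F_\nu(z)-F_\mu(z)\le\frac qm\sum_iP(\eta_i>z_i,\ \eta_j\le z_j\ \forall j\ne i)\le\frac qm,$$

because the events in the sum are disjoint. If the sides of a rectangle $B$ have length at most $W$, then $\nu(B)\le(1-q)\mu(B)+W/T$. Both assertions follow by taking $T$ large, using $\mu(B)$ close to one for the first. ■

The stronger examples use a finite difference construction of the kind familiar from approximate inclusion–exclusion [9].

**Lemma 2.** *Let $\pi^-$ and $\pi^+$ be probability measures on $(-\infty,a)$ and $[a,\infty)$, respectively. For $1\le d\le N$, define a signed measure on $\mathbb R^N$ by*

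$$\sigma=\binom Nd^{-1}\sum_{|D|=d}\ \bigotimes_{i\in D}(\pi^+-\pi^-)\otimes\bigotimes_{i\notin D}\pi^+ .$$

*Then $\sigma(\mathbb R^N)=0$, and $|\sigma(O)|\le\binom Nd^{-1}$ for every orthant $O$. On the set where exactly $k$ prescribed components lie below $a$, the measure $\sigma$ is $(-1)^k\binom dk/\binom Nk$ times the corresponding product of the measures $\pi^\pm$.*

*Proof.* The first and last assertions follow by expanding the product. Let $\beta_i$ be the $\pi^+$-measure of the $i$th side of $O$. The $\pi^-$-measure of that side lies in $[\beta_i,1]$. Hence

$$\binom Nd|\sigma(O)|\le\sum_{D}\prod_{i\in D}(1-\beta_i)\prod_{i\notin D}\beta_i\le1.\qquad■$$

## 3 Correlated normal inflows

The programs in this section have $X=\mathbb R^m$, a linear objective and a nondegenerate normal distribution, as in Theorem 4 of [4]. The difference is the second limit. Let $\bar d_K$ be the Kolmogorov distance after the reflection $z\mapsto-z$. It controls the program with lower limits only.

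**Theorem 1.** *For each $p\in(0,1)$ there is a constant $C$ with the following property. For every even $m\ge C$ there is a program (1) with $X=\mathbb R^m$, $g(x)=m^{-1}\sum_i(Lx)_i$ and a nondegenerate normal $\mu$ such that:*

1. *Lemma 1 applies with $p^*\ge(1+p)/2$ and $K\le C$.*
2. *For each integer $1\le d\le m^{1/4}$, there is a probability measure $\nu\le2\mu$ with*
$$\max\{d_K(\mu,\nu),\bar d_K(\mu,\nu)\}\le m^{-d/2},\qquad\varphi(\nu)\le\varphi(\mu)-e^{-Cd}.$$
*Every point of $\Psi(\nu)$ has $\ell^1$-distance at least $e^{-Cd}$ from $\Psi(\mu)$.*

*Proof.* Let $m=2N$ and $u=\Phi^{-1}(1-1/N)$, where $\Phi$ is the standard normal distribution function. Thus $u^2\sim2\log N$. With independent standard normal variables $Z_1,Z_2,G_1,\dots,G_m$, put

$$\eta_i=Z_1+uG_i\quad(i\le N),\qquad\eta_i=Z_2+uG_i\quad(i>N).$$

Define $\lambda(y)=NP(uG_1>u^2-y)$. The normal hazard rate is increasing and lies between $s$ and $s+1/s$ at $s>0$. Therefore

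$$\lambda(0)=1,\qquad\lambda(y)\le e^y\ \ (y\le0),\qquad\tfrac12\le(\log\lambda)'\le2\ \text{ on }[0,u^2/2].\tag{2}$$

Take the constant limits $\pm(u^2+w)$. The plan $x^*=0$ violates them with probability at most $4\Phi(-w/2)+4e^{-w/2}$. Fix $w=w(p)$ so that this is at most $(1-p)/2$.

In the variable $Lx$, the program is convex and invariant under a transitive group of permutations. It therefore has a solution with $Lx=t\mathbf1$, and $t\le0$. Fix $y=y(p)>0$ with $\Phi(-y)+\exp(-e^{y/2})<p$. For large $N$, (2) gives

$$P\big(\max_{i\le N}\eta_i\le u^2-2y\big)\le\Phi(-y)+e^{-\lambda(y)}<p.$$

Hence $t\ge-w-2y$, which proves assertion 1.

The optimal rectangle is $B=[a,b]^m$, where $a=t-u^2-w$ and $b=t+u^2+w$. Given $Z_1$, the first $N$ components are independent, and each lies below $a$ with probability $q=\lambda(t-w-Z_1)/N$. Apply Lemma 2 to their conditional distributions below and above $a$. This gives a signed measure $\sigma_{Z_1}$. Put

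$$\rho_1=E\big[1_{\{q\ge d/N\}}(1-q)^N\sigma_{Z_1}\big].$$

When $q\ge d/N$, we have $\binom dk/\binom Nk\le(d/N)^k\le q^k$. Thus $|\rho_1|$ is dominated by the distribution of $(\eta_1,\dots,\eta_N)$. Define $\rho_2$ for the second half by the reflected construction at the upper limit $b$. Then

$$\nu=\mu+\rho_1\otimes\rho_2$$

is a probability measure with $\nu\le2\mu$. Lemma 2, applied to $\rho_1$ for $d_K$ and to $\rho_2$ for $\bar d_K$, bounds both distances by $(d/N)^d\le m^{-d/2}$.

Next,

$$\rho_1([a,b]^N)=P(q\ge d/N,\ \eta_1,\dots,\eta_N\in[a,b]).$$

By (2), $\lambda(y_d)=d$ for some $y_d\in[0,2\log d]$. The event $t-w-Z_1\in[y_d,y_d+1]$ has probability at least $e^{-C'd}$, where $C'=C'(p)$. On this event $d\le Nq\le e^2d$, and each component of the first half exceeds $b$ with conditional probability $\lambda(Z_1-t-w)/N\le1/N$. Consequently,

$$\rho_1([a,b]^N)\ge e^{-C'd}(1-9d/N)^N\ge e^{-(C'+18)d}.$$

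The same holds for $\rho_2$. Thus $\nu(B)\ge p+\gamma$ with $\gamma=e^{-2(C'+18)d}$.

The maximum over either half is a standard normal variable plus an independent one, so its density is at most $1/2$. Hence $\nu(B\setminus(B-s\mathbf1))\le2s$ for $s>0$. The plan with $Lx=(t-\gamma/2)\mathbf1$ is therefore feasible for $\nu$. Finally, $g$ is 1-Lipschitz in the $\ell^1$-norm. ■

Taking $d=\lfloor m^{1/4}\rfloor$ gives the following consequence.

**Corollary 1.** *Fix $p$ and $\beta>0$. Suppose that the program of Theorem 1 satisfies*

$$|\varphi(\nu)-\varphi(\mu)|\le m^\beta d_K(\mu,\nu)^{\theta_m}\quad\text{whenever }d_K(\mu,\nu)\le m^{-\beta}.$$

*Then $\theta_m=O(1/\log m)$. The same holds for the distance between the solution sets, and with $\max\{d_K,\bar d_K\}$ in place of $d_K$.*

## 4 Independent normal inflows

In this section the $\xi_i$ are independent and normal, with arbitrary means and a common positive variance. Translation and scaling do not affect $\omega_\mu$. In the proofs we may thus take $\eta=(S_1,\dots,S_m)$, where $S$ is the standard normal random walk with $S_0=0$.

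**Theorem 2.** *There are universal constants $c,C>0$ and $0<\theta_0\le\theta_1<1$ such that, for these inflows and all $2^{-m}\le\delta\le1$,*

$$c\min\{1,\ m\delta+\delta^{\theta_1}\}\ \le\ \omega_\mu(\delta)\ \le\ 2m\delta+C\delta^{\theta_0}.$$

*The upper bound holds for every $\delta>0$.*

Together with Lemma 1 and Proposition 1, this yields the two-sided stability result.

**Corollary 2.** *For these inflows, let $X,g,x^*$ be as in Lemma 1, and put $\delta=d_K(\mu,\nu)$. The conclusions of Lemma 1 hold with $\varepsilon=2m\delta+C\delta^{\theta_0}$ whenever $\varepsilon\le\min\{p/2,p^*-p\}$. The supremum of the Kolmogorov radii within which all perturbed programs are feasible lies between $c'/m$ and $1/m$, where $c'>0$ depends only on $p$ and $p^*$.*

We begin with the example behind the sublinear term in the lower bound.

**Proposition 2.** *For each $p\in(0,1)$ there are $w,C>0$ with the following property. Consider (1) with $m\ge C$, standard normal inflows, constant limits $\pm w\sqrt m$, $X=\mathbb Re_1$ and $g(x)=x_1$. For every integer $1\le d\le m/8$ and every $0<\gamma\le e^{-Cd}/m$, there is a probability measure $\nu\le2\mu$ with*

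$$d_K(\mu,\nu)\le2^{-d}\gamma,\qquad\alpha(\mu,\nu)\ge\gamma,\qquad\varphi(\nu)\le\varphi(\mu)-\gamma .$$

*In particular, every local upper Lipschitz constant of $\varphi$ at $\mu$ with respect to $d_K$ is at least $2^{\lfloor m/8\rfloor}$.*

*Proof.* By Kolmogorov's inequality, $x=0$ is a Slater point if $w^2=2/(1-p)$. Let $B=[a,b]^m$ be the optimal rectangle. Then $b\le w\sqrt m$ and $b-a=2w\sqrt m$. Since $P(\max_iS_i\le b)\ge p$, Donsker's theorem gives $b\ge c\sqrt m$ for large $m$. Constants in this proof may depend on $p$.

Put $T=m-4d$, and let $\Gamma$ be the event

$$S_1,\dots,S_T\in[a,b],\qquad S_T,S_{T+2},\dots,S_m\in[a+1,a+2].$$

Brownian motion started at $0$ and killed outside $[a,b]$ has, at time $T\in[m/2,m]$, density at least $c(z-a)/m$ at $z\in[a,a+2]$. After scaling by $\sqrt m$, this is the usual linear lower bound for the Dirichlet heat kernel near an endpoint. Each of the remaining $2d$ double steps stays in $[a+1,a+2]$ with probability bounded below. Thus $e^{-20d}P(\Gamma)\ge e^{-Cd}/m$ for a suitable $C$.

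Call the $2d$ components $S_{T+1},S_{T+3},\dots,S_{m-1}$ special. Given all the others, they are independent and normal with variance $1/2$. On $\Gamma$, each has conditional density at least $e^{-10}$ on $[a-1,a+1]$.

Take $\sigma$ from Lemma 2 with $N=2d$ and the uniform distributions on $[a-1,a)$ and $[a,a+1]$. Its density is at most one in absolute value. Let $\mu_\Gamma$ be the distribution of the nonspecial components conditioned on $\Gamma$, and set

$$\nu=\mu+\gamma\,\mu_\Gamma\otimes\sigma.$$

Then $0\le\nu\le2\mu$, $\nu(B)=\mu(B)+\gamma$, and $d_K(\mu,\nu)\le\gamma/\binom{2d}d\le2^{-d}\gamma$.

Since $\max_iS_i$ is $S_1$ plus an independent variable, $\nu(B\setminus(B-\gamma\mathbf1))\le\gamma$. Hence the optimal plan remains feasible for $\nu$ after $x_1$ is decreased by $\gamma$. ■

The upper bound rests on the following estimate.

**Proposition 3.** *There are universal $C>0$ and $\theta\in(0,1/2]$ with the following property. Let $0<\delta\le1/m$, $d_K(\mu,\nu)\le\delta$ and $n=\lceil\log_2(1/\delta)\rceil$. Every rectangle $B$ with at most $J$ finite lower limits satisfies*

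$$\nu(B)\ge\mu(B)-2\delta\min\{m,Jn\}-C\delta^\theta .$$

To prove it, we follow a path in steps adapted to its distance from the lower limit. This idea comes from the walk on spheres [11] and from adaptive searches for Brownian extrema [3]. Here the information collected must also be expressible through few orthants.

The next lemma will control how often the steps have to shrink. It uses the square root of a likelihood martingale, a device going back to Kakutani [7].

**Lemma 3.** *Let $A\ge1$, $a_i\in[-\infty,\infty)$ and $V=\{S_i\ge a_i,\ 1\le i\le m\}$. With $\max\emptyset=0$, put*

$$\kappa_s=\max\Big\{\frac1{u-s}\ \Big|\ s<u\le m,\ a_u\ge S_s-A\sqrt{u-s}\Big\}.$$

*Then $E\big[1_V\exp\big(c_A\sum_{s=0}^{m-1}\kappa_s\big)\big]\le1$, where $c_A=\Phi(-A)^2/50$.*

*Proof.* Let $M_s=P(V\mid S_1,\dots,S_s)$. Fix a past up to time $s$ with $M_s>0$ and $\kappa_s>0$. Let $u$ attain the maximum, and put $k=u-s$ and $G=S_{s+1}-S_s$. All probabilities below are conditional on this past.

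The function $P(V\mid G,\ S_u\ge a_u)$ is nondecreasing in $G$. Indeed, conditioned on $S_u\ge a_u$, the walk has transition densities proportional to $e^{-(y-z)^2/2}\psi_i(y)$ for certain $\psi_i\ge0$. These increase in likelihood ratio order with the starting point $z$. The conditioned chain is therefore stochastically monotone, and $V$ is an increasing event. It follows that

$$P(G>0\mid V)\ge P(G>0\mid S_u\ge a_u).$$

Put $T=(S_u-S_s)/\sqrt k$. Then $P(G>0\mid T)=\frac12+f(T)$, where $f(T)=\Phi(T/\sqrt{k-1})-\frac12$, read as $\frac12\operatorname{sign}T$ if $k=1$. The function $f$ is odd and nondecreasing, and $f(1)\ge1/(5\sqrt k)$. The condition $S_u\ge a_u$ means $T\ge z$ for some $z\ge-A$. Hence

$$P(G>0\mid V)-\tfrac12\ge E[f(T)\mid T\ge-A]\ge E[f(T);T>A]\ge\frac{\Phi(-A)}{5\sqrt k}.$$

Now $M_{s+1}/M_s$ is the density of the distribution of $G$ given $V$ with respect to its unconditioned distribution. Two distributions at total variation distance $\tau$ have Hellinger affinity at most $\sqrt{1-\tau^2}$. Thus $E\sqrt{M_{s+1}/M_s}\le e^{-c_A\kappa_s}$. For $\kappa_s=0$, this is Jensen's inequality.

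So $\sqrt{M_s}\exp(c_A\sum_{j<s}\kappa_j)$ is a supermartingale. Since $M_m=1_V$, the assertion follows. ■

*Proof. (Prop. 3)* By monotone approximation, we may assume $B=O\cap V$, with $O$ an orthant and $V$ as in Lemma 3.

Under both measures, continue the path up to time $2m$ with independent standard normal increments, and put $a_i=-\infty$ for $i>m$. Given the new increments, an orthant in $\mathbb R^{2m}$ becomes an orthant in $\mathbb R^m$. The Kolmogorov distance therefore remains at most $\delta$. We write $S$ for the coordinate process under either measure.

For a linear combination $f$ of indicators of orthants, let $\|f\|$ be the infimum of the sums of absolute coefficients over its representations. We identify events with their indicators. Orthants are closed under intersection, so

$$\|fh\|\le\|f\|\,\|h\|,\qquad\Big|\int f\,d(\nu-\mu)\Big|\le\|f\|\delta.\tag{3}$$

Let $\Lambda$ be a large universal constant, to be fixed in Step 3, and put

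$$U=72\Lambda,\qquad r=\lceil n/\Lambda\rceil .$$

Constants implied by $O(\cdot)$ do not depend on $\Lambda$. We may assume that $n$ is large in terms of $\Lambda$, since otherwise the assertion follows by increasing $C$. Note that $m\le2^n$.

*Step 1: dividing a path into blocks.* A dyadic interval is an interval $I=(s,s+2^j]\subseteq(0,2m]$ with $j\ge0$ and $2^j$ dividing $s$. Its normalized and rounded increments are

$$Z_I=\frac{S_{s+|I|}-S_s}{\sqrt{|I|}},\qquad D_I=\Big\lfloor\frac{S_{s+|I|}}{\sqrt{|I|}}\Big\rfloor-\Big\lfloor\frac{S_s}{\sqrt{|I|}}\Big\rfloor .$$

They satisfy $|D_I-Z_I|<1$.

A *state* $(t,\ell,y)$ consists of a dyadic *block* $(t,t+\ell]$ and a reference height $y$. It is *clear* if

$$a_u\le y-20U\sqrt\ell\qquad\text{for all }u\in(t,t+2\ell].$$

A dyadic subinterval $I$ of the block has *depth* $k=\log_2(\ell/|I|)$. It raises an *alarm* if $k\le r$ and $|D_I|>\Lambda(k+1)^2$.

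If there are alarms, take those with the earliest right endpoint $t'$. The shortest of these is the *trigger* $I^*$. The block then has *weight* $w=\lceil|D_{I^*}|/\Lambda\rceil$, which exceeds the depth of $I^*$. If there is no alarm, let $I^*$ be the whole block, $t'=t+\ell$ and $w=0$.

Start in the state $(0,1,0)$. Put $\ell^+=2\ell$ if $2\ell$ divides $t'$, and $\ell^+=\ell$ otherwise. The next state is chosen as follows.

- If there is no alarm and both $(t,\ell,y)$ and $(t',\ell^+,y)$ are clear, move to $(t',\ell^+,y)$. This is a *regular* move.
- Otherwise *reset* to $(t',\ell',y')$, where $\ell'=\max\{1,|I^*|/4\}$ and $y'=\sqrt{\ell'}\lfloor S_{t'}/\sqrt{\ell'}\rfloor$.

Stop once $t'\ge m$. The times $t'$ are stopping times. All blocks used have length at most $m$, because $\ell$ divides $t$.

The *grid points* of a block are the multiples of $\ell_0=\max\{1,2^{-r}\ell\}$ in $[t,t+\ell]$. Suppose that no alarm ends at or before the grid point $s$. Writing $(t,s]$ as a union of dyadic intervals of distinct depths gives

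$$|S_s-S_t|\le\sum_{k\ge0}(\Lambda(k+1)^2+1)2^{-k/2}\sqrt\ell\le U\sqrt\ell.$$

Between resets, the block lengths are nondecreasing and each occurs at most twice. Summing back to the last reset, or to the start, we obtain for such $s$

$$|S_s-y|\le\Big(1+\frac{2U}{1-2^{-1/2}}\Big)\sqrt\ell\le7U\sqrt\ell.\tag{4}$$

As long as no trigger has depth $r$,

$$\text{every state is clear or has }\ell=1.\tag{5}$$

To see this by induction, only a reset with $\ell'>1$ needs checking. In that case $|I^*|\ge8$, $\ell'\le\ell/4$, and the preceding state is clear. If there is no alarm, (4) applies at $t'$. Otherwise it applies at the midpoint of $I^*$, and the right half of $I^*$ raises no alarm. In both cases $S_{t'}\ge y-8U\sqrt\ell$, so $y'\ge y-9U\sqrt\ell$. For $u\in(t',t'+2\ell']$ we get

$$a_u\le y'-11U\sqrt\ell\le y'-20U\sqrt{\ell'},$$

which proves (5).

*Step 2: most paths in $V$ have few resets.* Call a path *good* if

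- (i) $|Z_I|\le r$ for all dyadic intervals $I$;
- (ii) the weights of its first $4n$ blocks (all blocks, if there are fewer) sum to at most $r$;
- (iii) $\sum_s\kappa_s\le r/10$, where $A=60U$ in Lemma 3.

Under $\mu$, given the past at the start of a block,

$$Ee^w\le1+\sum_{k\ge0}2^kE\big[e^{|Z|+2};\,|Z|>\Lambda(k+1)^2-1\big]\le1+\Lambda^{-2}$$

for large $\Lambda$, with $Z$ standard normal. A union bound, Markov's inequality and Lemma 3 yield

$$\mu(V\cap\{\text{not good}\})\le8me^{-r^2/2}+e^{4n/\Lambda^2-r}+e^{-c_Ar/10}.\tag{6}$$

Consider the first $4n$ blocks of a good path. By (ii), at most $r$ of them contain an alarm, and (5) holds.

Suppose that a block without an alarm ends in a reset. By (5), there is some $u\in[t+\ell,t+5\ell]$ with $a_u>y-29U\sqrt\ell$. Because of (i), the proof of (4) applies to every integer $s$ in this block. For the integers $s\in[t,t+\ell/2)$, it follows that

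$$a_u\ge S_s-36U\sqrt\ell\ge S_s-60U\sqrt{u-s},$$

so $\kappa_s\ge1/(5\ell)$. The block thus contributes at least $1/10$ to the sum in (iii). Altogether there are at most $2r$ resets.

A reset lowers $\log_2\ell$ by at most $w+2$. Hence at most $n+5r$ moves double the length. Two regular moves that keep the length cannot be consecutive. The number of blocks considered is therefore at most $2(n+7r)+2\le3n$. In particular, the procedure stops within $3n$ blocks.

The *record* of a path lists which moves are resets. For each reset, it also lists whether there was an alarm, the interval $I^*$ and the new height $y'$. A record determines all states.

Good paths have only $\Lambda^{O(r)}$ different records. Indeed, the number of blocks and the positions of the resets can be chosen in at most

$$3n\sum_{j\le2r}\binom{3n}j=\Lambda^{O(r)}$$

ways, and the weights of the resets in at most $8^r$ ways. For a reset of weight $w$, there are at most $2^w$ choices of $I^*$. There are $\Lambda^{O(w+1)}$ choices of $y'$, since $|S_{t'}-y|\le(7U+\Lambda w+1)\sqrt\ell$ and $\ell/\ell'\le2^{w+2}$.

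For each record of a good path, define its *cell*. It consists of all paths in $O$, good or not, that have this record and satisfy $S_{t'}\ge a_{t'}$ at every reset. The cells are disjoint and cover the good paths in $B$.

*Step 3: comparing the measures on a cell.* Fix a cell $Q$. Let $\mathcal I$ be the family of intervals of depth at most $r$ that its record shows to be free of alarms. In a block without an alarm, these are all such intervals. In a block with a trigger, they are those ending before $t'$, and those ending at $t'$ that are shorter than the trigger.

Let $I$ be a trigger or a member of $\mathcal I$, with left endpoint $s$ and depth $k$ in the block of the state $(t,\ell,y)$. Define

$$A_I=\Big\{\big|\sqrt{|I|}\,\lfloor S_s/\sqrt{|I|}\rfloor-y\big|\le8U\sqrt\ell,\quad|D_I|>\Lambda(k+1)^2\Big\}.$$

Summing over the possible rounded values of $S_s$ gives $\|A_I\|=O(\Lambda2^{k/2})$.

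By (4), the first condition in $A_I$ holds automatically if the path has followed the record up to time $s$. Induction over the right endpoints therefore shows that

$$Q=G\prod_{I\in\mathcal I}(1-A_I).$$

Here $G$ is the intersection of $O$, the events $A_I$ of the triggers, and one interval condition on $S_{t'}$ for each reset. By (3) and (ii), $\|G\|\le\Lambda^{O(r)}$.

For $T\subseteq\mathcal I$, put $A_T=\prod_{I\in T}A_I$ and $v(T)=\sum_{I\in T}(k_I+1)$, where $k_I$ is the depth of $I$. Order $\mathcal I$ and apply the identity

$$\prod_{j>i}(1-A_j)=1-\sum_{j>i}A_j\prod_{l>j}(1-A_l)$$

repeatedly, stopping in each term as soon as $v(T)>r$. This gives the weighted Bonferroni inequality

$$|Q-Gf|\le h,\qquad f=\sum_{v(T)\le r}(-1)^{|T|}A_T,\qquad h=\sum_{r<v(T)\le2r+1}A_T.\tag{7}$$

At most $3n2^k$ members of $\mathcal I$ have depth $k$. Consequently,

$$\|f\|+\|h\|\le\Lambda^{3(2r+1)}\prod_{I\in\mathcal I}\big(1+\Lambda^{-3(k_I+1)}\|A_I\|\big)\le\Lambda^{6r+3}e^{O(n/\Lambda^2)}=\Lambda^{O(r)}.$$

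Members of $\mathcal I$ of equal depth are disjoint, even when they belong to different blocks. If $T$ has $N_k$ members of depth $k$, independence of the increments gives

$$\mu(A_T)\le\exp(-N_k\Lambda^2(k+1)^4/8)\qquad\text{for every }k.$$

Take the geometric mean of these bounds with weights $1/((k+1)(k+2))$, which sum to one. For $\Lambda\ge32$, this yields $\mu(A_T)\le e^{-2\Lambda v(T)}$. Hence

$$\int h\,d\mu\le e^{-\Lambda r}\prod_{I\in\mathcal I}\big(1+e^{-\Lambda(k_I+1)}\big)\le e^{-(\Lambda-1)r}.$$

By (3) and (7), $|\nu(Q)-\mu(Q)|\le(\|Gf\|+\|h\|)\delta+2\int h\,d\mu$. Summing over the cells,

$$\sum_Q|\nu(Q)-\mu(Q)|\le\Lambda^{O(r)}\big(\delta+e^{-(\Lambda-1)r}\big).\tag{8}$$

Recall that $\delta\le2^{1-n}$ and $r=\lceil n/\Lambda\rceil$. We now fix $\Lambda$ so large that the right side of (8) is at most $2^{-n/2}$ for all large $n$.

*Step 4: the times between grid points.* For a dyadic interval $I$, let $a_I$ be the maximum of $a_u$ over the integers in its interior. Suppose that $2\le|I|\le m$, that $a_I>-\infty$, and that $I$ has left endpoint $s$ and midpoint $i\le m$. Put

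$$E_I=\big\{S_s\ge a_I+3r\sqrt{|I|},\quad S_i<a_I+3r\sqrt{|I|/2}\big\},$$

and let $\mathcal E$ be the union of these events.

There are at most $m$ such events, since their midpoints are distinct. There are also at most $Jn$, since each finite lower limit accounts for at most one interval of each length. Each $E_I$ satisfies $\|E_I\|\le2$ and forces a normalized increment below $-r$. Thus

$$\nu(\mathcal E)\le2\delta\min\{m,Jn\}+me^{-r^2/2}.\tag{9}$$

Outside $\mathcal E$, repeated bisection shows the following for every dyadic $I$ with $|I|\le m$: if $S_s\ge a_I+3r\sqrt{|I|}$, then all lower limits in the interior of $I$ are respected.

We claim that $Q\setminus\mathcal E\subseteq B$ for every cell $Q$. At a reset time, the lower limit is respected by the definition of $Q$. By (5), this covers the blocks that are not clear.

In a clear block, (4) gives $S_s\ge a_u+13U\sqrt\ell$ for all $u$ in the block and all grid points $s<t'$. The same holds for $s=t'$ if the move is regular. This settles the grid points. If $\ell_0>1$, then

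$$13U\sqrt\ell=13U2^{r/2}\sqrt{\ell_0}\ge3r\sqrt{\ell_0},$$

so the bisection argument settles the times between them. The claim follows.

Therefore $\nu(B)\ge\sum_Q\nu(Q)-\nu(\mathcal E)$, while $\sum_Q\mu(Q)\ge\mu(B)-\mu(V\cap\{\text{not good}\})$. Apart from the first term of (9), all errors in (6), (8) and (9) are exponentially small in $n$. This proves the proposition. ■

*Proof. (Theorem 2)* For the upper bound, we may assume $\delta\le1/m$. Proposition 3 gives $\mu(B)-\nu(B)\le2m\delta+C\delta^\theta$ for every rectangle. For the opposite direction, we discard most lower limits of $B=O\cap V$. We then split the complement according to the first violated limit, a standard device also used in [1].

Let $M$ be a power of two in $[\delta^{-\theta/2},2\delta^{-\theta/2}]$. Split each range of indices $[2^j,2^{j+1})$ with $2^j\le m$ into $\min\{M,2^j\}$ consecutive groups of equal size. In each group, keep only one largest lower limit. This defines a rectangle $B'\supseteq B$ with at most $J=M(n+1)$ finite lower limits.

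Consider a range with $2^j>M$, and put $\rho=2M^{-1/4}2^{j/2}$. By Lévy's maximal inequality, the walk oscillates by at most $\rho$ within each of its groups, except with probability $2Me^{-\sqrt M/2}$.

Suppose that a path in $B'$ has such small oscillations and violates a discarded limit in this range. Then the minimum of $S_i-a_i$ over the kept indices of the range lies in $[0,\rho]$. This minimum is $S_{2^j}$ plus an independent variable, so it lies there with probability at most $M^{-1/4}$. Summing over the ranges gives

$$\mu(B'\setminus B)\le C(n+1)M^{-1/4}.$$

The set $O\setminus B'$ is a disjoint union of at most $J$ rectangles, each with at most $J$ finite lower limits. Applying Proposition 3 to these, we get

$$\nu(B)\le\nu(O)-\nu(O\setminus B')\le\mu(B')+\delta+J(2Jn\delta+C\delta^\theta)\le\mu(B)+C'\delta^{\theta/9}.$$

The upper bound follows with $\theta_0=\theta/9$.

For the lower bound, Proposition 1 gives $\omega_\mu(\delta)\ge\min\{1,m\delta\}$. It remains to show $\omega_\mu(\delta)\ge c\delta^{\theta_1}$ for some $\theta_1\in[1/2,1)$. Proposition 1 already implies this if $\delta\ge m^{-2}$. It also does so if $m$ is bounded, because $\delta\ge2^{-m}$.

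In the remaining case, use Proposition 2 with $p=1/2$ and its constant $C$. Put $d=\lfloor\beta\log_2(1/\delta)\rfloor$, where the universal constant $\beta\in(0,1/8]$ is so small that $(2e^C)^d\le\delta^{-1/2}$. Then $d\le m/8$, and

$$\gamma:=2^d\delta\le e^{-Cd}\sqrt\delta\le e^{-Cd}/m.$$

Hence $\omega_\mu(\delta)\ge2^d\delta\ge\frac12\delta^{1-\beta}$, where the case $d=0$ is covered by Proposition 1. Take $\theta_1=1-\beta$. ■
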